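# DNA Sequencing with Errors and Approximate Superstrings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fragments read from a DNA molecule contain errors, so an assembled sequence should only be required to contain each fragment up to $k$ edits. Jiang and Li showed that a shortest such superstring, of length $n$, can be approximated within a factor $O(\log n)$, for every fixed $k$ and even when some substrings are forbidden. The factor for ordinary superstrings has since fallen to 2. For $k\ge1$ we know of no improvement.

We give a deterministic polynomial-time algorithm with ratio $O((\log n)^{1-2^{-k}})$ for every fixed $k\ge1$ and every fixed alphabet. It never exceeds the budget of $k$ errors. Forbidden substrings cost only a further factor $(\log\log n)^{2^{-k}}$.

We also prove that the exponent $1-2^{-k}$ is optimal in the presence of forbidden substrings, unless NP has randomized quasi-polynomial-time algorithms. For one error, the exponent $1/2$ is optimal even when nothing is forbidden.

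Key words: Shortest Common Superstring, $k$-Approximate Superstring, Approximation Algorithm, Hardness of Approximation, DNA sequencing.

## 1 Introduction

A long DNA molecule is sequenced by reading many short fragments and fitting them together. The classical model of this task asks for a shortest string containing all the fragments. Two features of real data complicate the model. A fragment may have a few wrong, missing or extra letters. We may also know that certain strings do not occur in the molecule.

Jiang and Li [13] proved that their algorithm Group-Merge approximates a shortest superstring of length $n$ by one of length $O(n\log n)$. Their theorem survives both complications: the same bound holds with $k$ errors per fragment and with forbidden strings. The constant-factor algorithms found later rely on exact overlaps and do not tolerate even one error. Two questions remain:

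(a) Can the factor $\log n$ be reduced when errors are allowed?

(b) If so, how far? Is a constant possible, as it is without errors?

We answer (a) with a ratio of $O(\sqrt{\log n})$ for one error, $O((\log n)^{3/4})$ for two, and $O((\log n)^{1-2^{-k}})$ for $k$. For (b), we show that in the full setting of [13], with errors and forbidden strings, the best achievable ratio is
$$(\log n)^{1-2^{-k}+o(1)}$$
for every fixed $k\ge1$, under a standard complexity assumption. A single error already rules out a constant ratio. We make no improvement for ordinary, error-free superstrings.

Section 2 defines the problem, presents the algorithm and proves the lower bound. Section 3 removes a logarithmic factor from the sample bound of [13] for learning a string. Section 4 lists open questions.

## 2 Approximating a Shortest Superstring with Errors

### 2.1 The $k$-Approximate Superstring Problem

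Let $d(s,w)$ be the least edit distance between $s$ and a substring of $w$. An edit is an insertion, a deletion or a substitution. We say that $w$ *$j$-covers* $s$ if $d(s,w)\le j$.

We are given a set $S$ of strings and a list, possibly empty, of forbidden strings. A string is *admissible* if it has no forbidden substring. A *$k$-cover* of $S$ is a set of admissible strings such that each $s\in S$ is $k$-covered by one of them. We assume that a $k$-cover exists, and write $n$ for the least total length of one.

If nothing is forbidden, the members of a $k$-cover can be concatenated. The problem is then exactly the *shortest $k$-approximate common superstring problem* of [13, Section 2.4]. With forbidden strings the output is a set, as in [13, Section 4].

Our algorithm only needs admissibility to be testable in polynomial time and inherited by substrings. It therefore also works when approximate occurrences of the forbidden strings must be avoided.

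**A Historical Note.** For $k=0$ with nothing forbidden, Blum *et al.* [5] obtained the first constant ratio. A long sequence of improvements recently reached $7/3$ [6] and then 2 [16]. Yu [19] showed that forbidden strings can make the problem logarithmically hard if a single output string is demanded. Assembly from corrupted fragments has also been analyzed for random sequences [11]. For worst-case inputs and $k\ge1$, the best length guarantee we know of is still the $O(n\log n)$ of [13, Theorems 1 and 4].

**Notation:** The alphabet $\Sigma$ and the integer $k$ are fixed, and hidden constants may depend on them. Positions start at 0, and $w[i,j)$ is the substring at positions $i,\dots,j-1$. We write $\|S\|$ for the total length of the strings in $S$, and $[q]$ for $\{1,\dots,q\}$. The base of $\log$ is 2. Inputs of length at most $k$ impose no condition and are discarded.

### 2.2 The Approximation Algorithm

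We round a fractional solution, one error at a time. A discrepancy between a fragment and a string covering it can be repaired in either of the two. If the fragment has an unusual letter there, we repair the fragment, which has few unusual letters. Otherwise the covering string has passed up a likely letter, and no string can do that very often.

**Windows.** A *variant* is a string within $k$ edits of a member of $S$. A *window* is an admissible string that begins with a variant, ends with a variant, and is no longer than these two together. The set $W$ of windows can be listed in polynomial time. It stays fixed when the algorithm changes $S$.

A *fractional $j$-cover* gives weights $x_w\ge0$ to the windows so that, for each $s\in S$, the windows that $j$-cover $s$ weigh at least 1. Its *cost* is $\sum_w x_w|w|$.

For the original input, put $N=16+2^k\|S\|+\|W\|$ and $L=\log N$. Every input string is within $k$ edits of one of at most $n^2$ substrings of an optimal solution. Hence $L=O(\log n)$.

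**Surprises and forks.** Fix a collection of strings, called the *corpus*, an integer $h\ge1$ and a number $D\ge2$. Let $f(u)$ count the occurrences of $u$ in the corpus. A letter $c$ is *expected* after a string $v$ of length $h$ if
$$f(uc)>f(u)/D$$
for more than half of the $h$ nonempty suffixes $u$ of $v$.

Consider a position $i$ of a string $w$, where $h\le i\le|w|$.

- It is a *right surprise* if $i<|w|$ and $w[i]$ is not expected after $w[i-h,i)$.
- It is a *right fork* if $i=|w|$, or if some letter other than $w[i]$ is expected after $w[i-h,i)$.

An *edit at* this position replaces $w[i]$, deletes it, or inserts a letter right after $w[0,i)$. Left surprises, left forks and the edits at them are defined by reversing all strings.

**Corrections.** For a power of two $l\ge2k+2$, let $S_l=\{s\in S: l\le|s|<2l\}$. Use $S_l$ as the corpus, with $h=\lfloor l/(2k+2)\rfloor$. For $s\in S_l$, let $A(s)$ be the set of strings obtained from $s$ by one edit at a left or right surprise.

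The *$l$-blocks* of a window $w$ with $|w|\ge l/2$ are the strings $w[il,\min\{(i+4)l,|w|\})$ for integers $0\le i<|w|/l$. There are at most $2|w|/l$ of them. Shorter windows have no $l$-blocks.

In round $j$ of the algorithm, an *$l$-correction* of $w$ is a string obtained from an $l$-block of $w$ by at most $j$ successive edits, each at a fork of the current string. The window $w$ *owns*, at scale $l$, every substring of its $l$-corrections. Note that $w$ $j$-covers everything it owns. A string is *popular* at scale $l$ if its owners weigh at least $1/4$.

Finally, let $\lambda=1$ if nothing is forbidden, and $\lambda=\log L$ otherwise. Define $D_j$ by
$$\log D_j=\left\lfloor L\,(\lambda/L)^{2^{-j}}\right\rfloor .$$

**Edit-Merge:** Input: $S$ and the forbidden strings.

(0) Compute a fractional $k$-cover $x$ of minimum cost, and let $T:=\emptyset$. For $j=k,k-1,\dots,0$, perform steps (1)–(5), with $D=D_j$, with $S'$ initially empty, and with $z$ the current cost of $x$. Then return $T$.

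(1) For each $s\in S$ with $|s|<4k+4$, add to $T$ a shortest window that $j$-covers $s$, and remove $s$. Form the sets $S_l$, the lists $A(s)$ and the corrections. Let $a=\max\{1,\max_s|A(s)|\}$.

(2) If $j\ge1$, examine each $s$. If some $s'\in A(s)$ is $(j-1)$-covered by windows weighing at least $1/(2a)$, remove $s$ and put one such $s'$ into $S'$.

(3) For each $l$, use greedy set cover to choose popular strings so that every remaining $s\in S_l$ is a substring of one of them. Call the chosen strings *targets*, and give each the *price* $4l$.

(4) While the remaining targets have total price above $z$, add to $T$ a window that minimizes its length divided by the price of the remaining targets it owns, and delete those targets. Then, for each target left, add to $T$ a block from which a correction containing that target was obtained.

(5) Let $S:=S'$ and $x:=2a\,x$.

If nothing is forbidden, round $j=0$ is replaced by the algorithm of Lemma 6 below.

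**Theorem 1** *For every fixed $k\ge1$ and fixed alphabet,* **Edit-Merge** *runs in polynomial time. If nothing is forbidden, it produces a $k$-approximate superstring of length*
$$O\big(n(\log n)^{1-2^{-k}}\big).$$
*In general, it produces a $k$-cover of total length*
$$O\big(n(\log n)^{1-2^{-k}}(\log\log n)^{2^{-k}}\big).$$

**Proof.** We start with the grouping argument of [13, Lemma 2].

**Lemma 2** *There is a $k$-cover consisting of windows of total length at most $2n$.*

**Proof.** In an optimal solution, fix a matching interval for each $s\in S$, and keep only the distinct maximal intervals. Within one string, their left ends and their right ends increase together. Form a group from the first interval and all intervals that overlap it, and repeat with the rest.

The union of a group spells a window. It ends before the first interval of the next group does, so it is disjoint from the group after that. Every position is thus used at most twice. □

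The next lemma bounds the number of places at which we edit.

**Lemma 3** *Let the corpus have total length at most $N'$.*

*(i) A member $w$ of the corpus has at most $(2|w|/h)\log_DN'$ right surprises.*

*(ii) Any string $w$ has at most $1+(2|w|/h)(D\ln N'+1)$ right forks.*

*(iii) If $D=2$, at most one letter is expected after any string of length $h$.*

*The same statements hold on the left.*

**Proof.** For a fixed start $t$, the value $f(w[t,i))$ is at most $N'$ and does not increase with $i>t$.

(i) A surprise $i$ gives at least $h/2$ starts $t$ with $f(w[t,i+1))\le f(w[t,i))/D$. All these values are at least 1, so each $t$ arises at most $\log_DN'$ times.

(ii) If $c\ne w[i]$, then $f(uc)+f(uw[i])\le f(u)$. So a fork $i<|w|$ gives at least $h/2$ starts $t$ with
$$f(w[t,i))\ge1\quad\text{and}\quad f(w[t,i+1))<(1-1/D)f(w[t,i)).$$
Each $t$ arises at most $D\ln N'+1$ times.

(iii) Two expected letters would share a suffix $u$ in the definition. Each would then follow more than half of the occurrences of $u$. □

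We have $h=\Theta(l)$, corrections have length at most $5l$, and $2\le D\le N$. Hence
$$a=O(L/\log D),\qquad \mu_l:=\sum_w x_w\cdot\#\{l\text{-corrections of }w\}\le \frac zl\,(DL)^{O(1)}. \tag{1}$$
In particular, all objects used by the algorithm can be listed in polynomial time.

**Lemma 4** *Suppose that in round $j$ a window $w$ $j$-covers $s\in S_l$. Then either $w$ owns $s$, or $j\ge1$ and $w$ $(j-1)$-covers a member of $A(s)$.*

**Proof.** Let $b$ be any string with $1\le d(s,b)\le k$. We first show that the distance can be lowered either by an edit at a surprise of $s$ or by an edit at a fork of $b$.

An optimal alignment has an exactly matched stretch of length at least $(l-k)/(k+1)\ge h$. So we can write $s=s_1vs_2$ and $b=b_1vb_2$, with $|v|\ge h$ and $d(s,b)=e_1+e_2$. Here $e_1$ is the least edit distance from $s_1$ to a suffix of $b_1$, and $e_2$ is the least edit distance from $s_2$ to a prefix of $b_2$. By symmetry, assume $e_2>0$.

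Moving a common first letter of $s_2$ and $b_2$ into $v$ does not change $e_2$. We may therefore assume that $s_2$ begins with a letter $c$, and that $b_2$ is empty or begins with a letter $c'\ne c$. An optimal alignment for $e_2$ now begins with an error, which can be removed in either string:

| Error | Edit in $s$ | Edit in $b$ |
|---|---|---|
| $c$ is aligned with $c'$ | replace $c$ by $c'$ | replace $c'$ by $c$ |
| $c$ is unmatched | delete $c$ | insert $c$ |
| $c'$ is unmatched | insert $c'$ | delete $c'$ |

If $c$ is not expected after the last $h$ letters of $v$, this position is a surprise of $s$. Otherwise it is a fork of $b$. This proves the claim.

A substring of $w$ within $j$ edits of $s$ has length between $l/2$ and $3l$, so it lies in an $l$-block $b_0$. Apply the claim repeatedly, as long as it yields edits at forks. After $r$ such edits we have a correction $b_r$ with $d(s,b_r)\le j-r$.

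If the distance reaches 0, then $w$ owns $s$. Otherwise we find $s'\in A(s)$ with $d(s',b_r)\le j-r-1$. Every substring of $b_r$ is within $r$ edits of a substring of $b_0$. Hence $d(s',w)\le j-1$. □

Consequently, *every string that survives step (2) has owners weighing at least $1/2$*. We next show that few targets are needed.

**Lemma 5** *There are $O(\mu_lL^2)$ popular strings such that every surviving $s\in S_l$ is a substring of one of them.*

**Proof.** For this proof, take the $l$-corrections as the corpus, with $h=l$ and $D=2$. Its total length is $N^{O(1)}$, so each correction has $O(L)$ surprises.

Extend any string of length at least $l$ indefinitely to the right. At each step append the expected letter, or a fixed default letter if none is expected. Do the same to the left. The resulting two-way infinite word, considered up to shifts, is the *spine* of the string.

Fix a window $w$ and one of its corrections $b$. Classify the occurrences $b[t,e)$ of surviving strings of $S_l$ by two numbers: the number of left surprises before position $t$, and the number of right surprises before position $e$. There are $O(L^2)$ classes.

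The *hull* of a class is the shortest interval of $b$ containing all its occurrences. We give it weight $x_w$. Extending an occurrence to its hull crosses no surprise in the direction of extension. So the occurrence and its hull have the same spine, with the same alignment.

For each spine that arises, fix a representative word $Y$. We place the strings and hulls with this spine on $Y$, at intervals where their extensions coincide with $Y$.

- If no nonzero shift fixes $Y$, the place is unique.
- If $Y$ has least period $p$, choose the place that starts in $[0,p)$. Give every hull a second copy, shifted by $-p$.

A string in the class of a hull now lies inside a copy of that hull. In the periodic case this follows by reducing its offset within the hull modulo $p$. Over all spines, the placed hulls have total weight $O(\mu_lL^2)$.

Scan each $Y$ from left to right. Mark a position as soon as the hulls starting after the previous mark, and at or before this position, weigh at least $1/4$. There are $O(\mu_lL^2)$ marks in all. At each mark, take the longest popular string that starts there in $Y$, if there is one.

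Let a surviving string $s$ be placed at $[t,e)$. The hulls containing $[t,e)$ come from windows weighing at least $1/2$, each window counted once. So there is a last mark $t'\le t$. The hulls starting in $(t',t]$ weigh less than $1/4$. Hence the hulls containing $[t',e)$ come from windows weighing at least $1/4$. Thus $Y[t',e)$ is popular, and the string taken at $t'$ contains $s$. □

Greedy set cover loses a factor $O(L)$ [7], and there are $O(L)$ scales. By (1), the targets have total price $\Pi_0\le z(DL)^{O(1)}$.

Suppose the remaining targets in step (4) have total price $\Pi$. Each has owners weighing at least $1/4$. By averaging, the chosen window has length at most $4z\Delta/\Pi$, where $\Delta$ is the price it removes. If the loop runs at all, the terms $\Delta/\Pi$ sum to at most $1+\ln(\Pi_0/z)$.

The blocks added afterwards are admissible and have total length at most $z$. Step (1) handles $O(1)$ strings, each at a cost of at most $z$. Therefore
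$$\text{round } j \text{ adds total length } O\big(z(\log D_j+\log L)\big). \tag{2}$$

The added strings $j$-cover every string that is not passed on to $S'$. A string that $(j-1)$-covers $s'\in A(s)$ also $j$-covers $s$. So the output is a $k$-cover.

For the last round without forbidden strings, we use a fractional version of the analysis in [5].

**Lemma 6** *If nothing is forbidden and $S$ has a fractional 0-cover of cost $z$, then a superstring of length at most $4z$ can be found in polynomial time.*

**Proof.** Delete the strings contained in others. Let $p(s,t)$ be $|s|$ minus the length of the longest proper overlap of $s$ with $t$. Compute a cycle cover of $S$, loops allowed, of minimum $p$-weight. Let cycle $i$ have weight $p_i$, and let $r_i$ be one of its strings. We use two facts from [5]:

- The strings of cycle $i$ can be merged into a string of length at most $|r_i|+p_i$.
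- For $i\ne i'$, the overlap of $r_i$ with $r_{i'}$ is less than $p_i+p_{i'}$.

Call numbers $(y_s)_{s\in S}$ *feasible* if $\sum_{s\in F}y_s\le|w|$ whenever all members of $F\subseteq S$ occur in $w$. Applying this to the positive $y_s$, and averaging with the weights $x_w$, gives $\sum_sy_s\le z$.

By duality for the assignment problem, there are numbers with $\alpha_s+\beta_t\le p(s,t)$ and $\sum_s(\alpha_s+\beta_s)=\sum_ip_i$. Strings occurring in $w$, taken in order of first occurrence, form a cycle of weight at most $|w|$. So $y_s=\alpha_s+\beta_s$ is feasible, and $\sum_ip_i\le z$.

By the second fact, the numbers $y_{r_i}=|r_i|-2p_i$, with all other $y_s=0$, are feasible too. Hence $\sum_i(|r_i|+p_i)\le z+3z$. □

Let $z_j$ be the cost of $x$ in round $j$. Lemma 2 gives $z_k\le2n$, and (1) gives $z_{j-1}=O(z_j(L/\lambda)^{2^{-j}})$. Therefore
$$z_j=O\big(n(L/\lambda)^{2^{-j}-2^{-k}}\big),\qquad z_j\log D_j=O\big(nL^{1-2^{-k}}\lambda^{2^{-k}}\big).$$
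We have $\log D_j=\Omega(\log L)$ unless $j=0$ and nothing is forbidden. In that case Lemma 6 applies, and in all other cases (2) applies. Summing over the $k+1$ rounds proves the theorem. □

**Remark.** Treating a mismatch according to whether it follows a frequent or a rare branch goes back to the error trees of Cole, Gottlieb and Lewenstein [8]. Our vote over all context lengths makes this possible when strings may be aligned at any offset. The threshold in step (2) resembles the rounding of Bansal and Umboh [4]. The reduction to one-dimensional pieces in Lemma 5 is in the spirit of Aronov, Ezra and Sharir [1].

### 2.3 A Lower Bound for All Efficient Algorithms

We now show that the exponent in Theorem 1 is inherent in the problem.

**Theorem 7** *Fix $k\ge1$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no polynomial-time algorithm approximates a shortest $k$-cover over $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$ within a factor $O((\log n)^{1-2^{-k}-\epsilon})$. For $k=1$ this holds without forbidden strings.*

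**Proof.** We build hard hypergraphs, transfer their hardness to the problem of covering points of a grid, and encode the points as strings.

Let $V$ be a set of $M$ *labels*, and let $E\subseteq V^t$. A *transversal* is a set $C\subseteq[t]\times V$ such that every $e\in E$ has $(i,e_i)\in C$ for some $i$. Let $\tau(E)$ be the least size of a transversal, divided by $M$. Each $\{i\}\times V$ is a transversal, so $\tau(E)\le1$.

The first lemma follows the pattern of known covering reductions [9, 12, 14]. We prove it because we need its particular size bounds.

**Lemma 8** *Given a 3-CNF formula of size $\nu$ and a power of two $g\ge2$, one can construct $E\subseteq V^t$ with $t=O(g\log g)$, $t\le M$ and $\log M=O(\log\nu\log g)$, in time $2^{O(t\log\nu\log g)}$. If the formula is satisfiable then $\tau(E)\le1/g$, and otherwise $\tau(E)\ge1/16$.*

**Proof.** We use the PCP theorem with parallel repetition [2, 17], in the regular form of [10], duplicating vertices to balance the two sides. In time $\nu^{O(\log g)}$ it yields a regular bipartite graph, a set of $R=g^{O(1)}$ *answers*, and, for each edge, a constraint on the answers at its two ends. If the formula is satisfiable, some assignment of answers satisfies all constraints. Otherwise every assignment satisfies less than a fraction $1/(128g^2)$ of them.

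Identify the answers with elements of a field $\mathbb F$ of characteristic 2, where $\max\{R,g\}\le|\mathbb F|\le2\max\{R,g\}$. Fix $J\subseteq\mathbb F$ of density $1/g$. Let $\mathcal H$ be the family of answer sets $\{a:\alpha a+\beta\in J\}$, indexed by $(\alpha,\beta)\in\mathbb F^2$. A random member contains each answer with probability $1/g$, pairwise independently.

Let $V_0$ consist of all pairs $(v,A)$ with $v$ a vertex and $A\in\mathcal H$. Put $r=\lfloor2g\ln R\rfloor+1$. For an edge $uv$, call a list
$$(u,A_1),\dots,(u,A_r),(v,A'_1),\dots,(v,A'_r)$$
a *test* if every pair of answers $(a,a')$ satisfying $uv$ has $a\in\bigcup_i A_i$ or $a'\in\bigcup_i A'_i$. Given a satisfying assignment, the pairs $(v,A)$ for which $A$ contains the answer at $v$ meet every test. There are $|V_0|/g$ such pairs.

Suppose instead that the formula is unsatisfiable, and that $Z\subseteq V_0$ meets every test. We claim that $|Z|\ge|V_0|/8$. Assume not. Call $A$ *free* at $v$ if $(v,A)\notin Z$, and call $v$ *good* if at least half of $\mathcal H$ is free at $v$. At least three quarters of the vertices are good, so at least half of the edges have two good ends.

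An answer is *rare* at a good vertex if it lies in less than a fraction $1/(2g)$ of the free sets. Suppose there are $g\mu$ rare answers. The number of them in a random member of $\mathcal H$ has mean $\mu$ and variance at most $\mu$. Its mean over the free sets is at most $\mu/2$, so its variance is at least $\mu^2/8$. Thus there are at most $8g$ rare answers.

Since $Re^{-r/(2g)}<1$, at each good vertex some $r$ free sets together contain all answers that are not rare. On an edge with good ends, these $2r$ sets avoid $Z$ and so do not form a test. Hence some satisfying pair consists of two rare answers. Choosing rare answers at random satisfies an expected fraction at least $1/(128g^2)$ of the constraints. This contradiction proves the claim.

Now let $t=4r$, and add dummy labels to $V_0$ to obtain $V$ with $M=t|V_0|$. Let $E$ contain every tuple obtained by putting the entries of a test in any $2r$ distinct positions, in any order, and arbitrary dummies elsewhere. If $Z\subseteq V_0$ meets all tests, then $[t]\times Z$ is a transversal. This settles the satisfiable case.

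In the unsatisfiable case, let $C$ be a transversal. If it contains all dummies at some position, then $|C|\ge M/2$. Otherwise, let $Z$ be the set of members of $V_0$ that appear in $C$ at more than $2r$ positions. A test avoiding $Z$ could be placed, entry by entry, so as to avoid $C$, and then completed with dummies avoiding $C$. So $Z$ meets all tests, and $|C|\ge2r|V_0|/8=M/16$. □

A *line* of $[q]^t$ in direction $i$ is obtained by fixing all coordinates except the $i$th. Write $\ell_i(y)$ for the line in direction $i$ through $y$. Let $X$ be the set of *labelled lines* $(\ell,v)$ with $v\in V$, so that $|X|=tMq^{t-1}$. A set $Z\subseteq X$ *serves* the point $y$ if $\{(i,v):(\ell_i(y),v)\in Z\}$ is a transversal.

The next lemma is a container theorem in the sense of [3, 18], and its use of a random sample follows [18]. What matters here is that $\log q$ grows almost linearly with $t$.

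**Lemma 9** *For $0<\theta<1$ there is an explicit $q$, with $\log q=O(t\log(tM/\theta))$, such that the following holds. For every $U\subseteq[q]^t$ there is a family of at most $\exp(\theta q^{t-1})$ subsets of $X$, called cores, such that*

*(i) every set serving all points of $U$ contains a core;*

*(ii) every core has size at least $\tau(E)M|U|/q-\theta q^{t-1}$.*

**Proof.** Put
$$p=\Big(\frac{\theta}{32t^2M}\Big)^2,\qquad \Gamma=(M/p)^t,\qquad d_i=2\Gamma p^{-i},\qquad q=\left\lceil\frac{32tM^{t+2}}{\theta p^{2t}}\right\rceil .$$
Let $Z$ serve all points of $U$, and let $I_i$ be the set of labelled lines in direction $i$ outside $Z$. A *configuration* is a pair $(y,e)\in U\times E$. Its *members* are the $t$ labelled lines $(\ell_i(y),e_i)$.

For $i=1,\dots,t$ in turn, we enlarge $I_i$ to a set $C_i$ with a short description. Let $b_i$ count the configurations whose members lie in $C_1,\dots,C_i,I_{i+1},\dots,I_t$. Then $b_0=0$, and we will maintain $b_i\le16d_i|X|$.

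For a labelled line $u$ in direction $i$, let $\deg(u)$ count the configurations containing $u$ whose other members lie in $C_1,\dots,C_{i-1},I_{i+1},\dots,I_t$. Form a sample $T_i$ by keeping each element of $I_{i+1}\cup\dots\cup I_t$ independently with probability $p$. Let $\mathrm{est}(u)$ be $p^{-(t-i)}$ times the number of these configurations whose last $t-i$ members all lie in $T_i$.

The mean of $\mathrm{est}(u)$ is $\deg(u)$. Distinct points on a line in direction $i$ share no other line, so their contributions to $\mathrm{est}(u)$ are independent. Each contribution lies in $[0,\Gamma]$. The variance is therefore at most $\Gamma\deg(u)$.

Call $u$ *low* if $\mathrm{est}(u)\le d_i$. Let $F_i$ be the set of members of $I_i$ that are not low. Let $C_i$ consist of $F_i$ and all low labelled lines in direction $i$.

If $\deg(u)>2d_i$, Chebyshev's inequality shows that $u$ is low with probability at most $4\Gamma/\deg(u)$. Also $\sum_{u\in I_i}\deg(u)=b_{i-1}$. Hence
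$$\mathbb E\sum_{u\text{ low}}\deg(u)\le2d_i|X|,\qquad \mathbb E|F_i|\le \frac{b_{i-1}}{d_i}\le16p|X|,\qquad \mathbb E|T_i|\le p|X|.$$
By Markov's inequality, we can fix $T_i$ so that all three quantities are at most four times these bounds. Then $b_i\le b_{i-1}+8d_i|X|\le16d_i|X|$, as required.

The core of $Z$ is $K=X\setminus\bigcup_iC_i$, which is a subset of $Z$. It serves all but at most $b_t$ points of $U$. Each line has $q$ points, so
$$q|K|\ge\tau(E)M(|U|-b_t).$$
Our choice of $q$ gives $Mb_t/q\le\theta q^{t-1}$, which proves (ii).

Given $U$ and $E$, the core is determined by the $2t$ sets $T_i,F_i$. Each has size at most $\beta|X|$, where $\beta=64p$. There are at most $(e/\beta)^{\beta|X|}\le\exp(2\sqrt\beta\,|X|)$ such sets. So the number of cores is at most $\exp(32t\sqrt p\,|X|)=\exp(\theta q^{t-1})$. □

We now combine $k$ grids, one for each error. Let $\gamma=1-2^{-k}$, and let $c$ be a large constant. Choose $\Lambda=\Theta((\log\nu)^c)$ so that $g_j=\Lambda^{2^{-j}}$ is a power of two for $j=1,\dots,k$. Then $\prod_jg_j=\Lambda^\gamma$.

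Let $E_j,V_j,t_j,M_j$ be given by Lemma 8 for $g_j$. Put $\eta=16^{-k}/(32k)$. For $j=1,\dots,k$ in turn, let $q_j$ be given by Lemma 9 for $E_j$ and
$$\theta_j=\frac{\eta}{\prod_{i<j}q_i\,\prod_{i>j}t_iM_i}.$$
Let $G_j=[q_j]^{t_j}$, and let $X_j$ be its set of labelled lines. Put $G=\prod_jG_j$ and $B=\prod_jq_j^{t_j-1}$.

With $M=\max_jM_j$, induction gives $\log q_j=O(t_1\cdots t_j\log M)$. Since $g_j^2\prod_{i<j}g_i=\Lambda$ for every $j$, we get
$$\log|G|=\sum_jt_j\log q_j=O\big(\Lambda\log\nu\,(\log\Lambda)^{k+2}\big)=O(\Lambda^{1+2/c}). \tag{3}$$

A *pattern* is a product $\ell_1\times\dots\times\ell_k$ of one line from each grid.

**Lemma 10** *In randomized quasi-polynomial time one can construct $P\subseteq G$ such that, for large $\nu$, the following holds with probability at least $3/4$. If the formula is satisfiable, $P$ can be covered by at most $4B/\Lambda^\gamma$ patterns. Otherwise, covering $P$ takes at least $16^{-k}B/4$ patterns.*

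**Proof.** Let
$$\Omega_j=G_1\times\dots\times G_j\times X_{j+1}\times\dots\times X_k.$$
Thus $\Omega_k=G$, and the members of $\Omega_0$ are patterns with a label from $\prod_jV_j$. A *$j$-fiber* is obtained by fixing all components except the $j$th.

Given $Z_0\subseteq\Omega_0$, define $Z_j\subseteq\Omega_j$ recursively. In each $j$-fiber, $Z_j$ consists of the points served by the corresponding fiber of $Z_{j-1}$. Say that $Z_0$ *reaches* $y\in G$ if $y\in Z_k$. Two facts follow by induction on $j$.

- Reaching $y$ is monotone in $Z_0$, and depends only on the labelled patterns through $y$.
- If $Z^j\subseteq X_j$ serves $y_j$ for every $j$, then $\prod_jZ^j$ reaches $y$. In particular, the set of all labellings of one pattern through $y$ reaches $y$.

Give every pattern an independent, uniformly random label. Let $H\subseteq\Omega_0$ be the resulting set of labelled patterns. Define $P$ to be the set of points *not* reached by $\Omega_0\setminus H$. Evaluating the recursion directly takes quasi-polynomial time.

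*The satisfiable case.* Let $Z^j$ consist of the labelled lines whose direction and label form a pair in a fixed smallest transversal of $E_j$. The product $Z=\prod_jZ^j$ reaches every point. By the first fact, every $y\in P$ lies on a pattern of $Z\cap H$. The expected size of $Z\cap H$ is $B\prod_j\tau(E_j)\le B/\Lambda^\gamma$. Markov's inequality finishes this case.

*The unsatisfiable case.* Take any $Z_0$ that reaches every point, and put $K_k=G$. Given $K_j\subseteq Z_j$, apply Lemma 9 in each $j$-fiber, with $U$ the fiber of $K_j$. The resulting cores together form a set $K_{j-1}\subseteq Z_{j-1}$.

By the choice of $\theta_j$, the number of $j$-fibers times $\theta_jq_j^{t_j-1}$ equals $\eta B$. So, given $K_j$, there are at most $e^{\eta B}$ possibilities for $K_{j-1}$, and
$$|K_{j-1}|\ge\frac{M_j}{16q_j}|K_j|-\eta B.$$
It follows that $K_0$ belongs to a family of at most $e^{k\eta B}$ sets, which does not depend on $H$. Every set $K_0$ in this family satisfies
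$$\mathbb E|K_0\cap H|=\frac{|K_0|}{\prod_jM_j}\ge(16^{-k}-k\eta)B\ge16^{-k}B/2.$$

Now $|K_0\cap H|$ is a sum of independent indicators, one for each pattern. By the Chernoff bound, it is below $16^{-k}B/4$ with probability at most $e^{-2k\eta B}$. With probability at least $1-e^{-k\eta B}\ge3/4$, this happens for no set in the family.

Suppose this event holds and a set $F$ of patterns covers $P$. Let $Z_0$ consist of $\Omega_0\setminus H$ together with all labellings of the patterns in $F$. By the two facts, $Z_0$ reaches every point. It therefore contains some $K_0$ from the family, and
$$|F|=|Z_0\cap H|\ge|K_0\cap H|\ge16^{-k}B/4.\qquad\square$$

It remains to turn points into strings. Encode a coordinate with value $a\in[q]$ by the block $\mathtt A^a\mathtt C\mathtt A^{q-a}$. The *body* of a point lists the blocks of all its coordinates, each preceded by $\mathtt G$. All bodies have the same length $m>k$. The *code* of the point is $\mathtt T^m$ followed by its body.

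A pattern is coded in the same way, with the block $\mathtt A^q$ for each of its $k$ free coordinates. Its code has length $2m-k$.

Let $S$ be the set of codes of the points in $P$. Forbid a string $u$ if the points of $P$ whose codes are within $k$ edits of $u$ do not all lie in one pattern. The forbidden strings can be listed in time polynomial in $|G|$.

**Lemma 11** *Let $\phi$ be the least number of patterns covering $P$. Then*
$$\frac{m\phi}{(4k+1)(2k+1)}\le n\le2m\phi .$$
*If $k=1$, no string is forbidden.*

**Proof.** The code of a pattern is within $k$ deletions of the code of each of its points. It is also admissible. Indeed, suppose that one of its substrings is within $k$ edits of the code of a point $y$. By length, that substring is the whole code, and all $k$ edits are deletions. By counting letters, they all delete $\mathtt C$'s. So $y$ lies in the pattern. This gives the upper bound.

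For the lower bound, call an interval of an admissible string $w$ a *match* if it spells a string within $k$ edits of a member of $S$. The points that one match accounts for lie in one pattern. So it suffices to count matches.

Among the first $m-k$ letters of a match, at most $k$ differ from $\mathtt T$. After its first $m+k$ letters, at most $k$ equal $\mathtt T$. Suppose two matches start at positions $i$ and $i+\delta$, with $0<\delta\le m$. Both restrictions apply to $w[i+m+k,\,i+m+\delta-k)$, so $\delta\le4k$.

Thus any $m$ consecutive positions contain at most $4k+1$ starts of matches. Each start has at most $2k+1$ possible lengths, and no match starts in the last $m$ positions. So $w$ has at most $(4k+1)(2k+1)|w|/m$ matches.

Finally, let $k=1$. We show that two points whose codes are within two edits differ in at most one coordinate. For two substitutions this is clear. Otherwise the codes have the forms $\alpha a\beta\rho$ and $\alpha\beta b\rho$, where $a$ and $b$ are letters. The $\mathtt G$'s occupy the same, nonadjacent, positions in both codes, so $\beta$ contains no $\mathtt G$. All differences therefore lie in one block.

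Points that pairwise differ in at most one coordinate lie on one line. Hence nothing is forbidden. □

By Lemmas 10 and 11, with probability at least $3/4$ the optimum is $O(mB/\Lambda^\gamma)$ for a satisfiable formula and $\Omega(mB)$ for an unsatisfiable one. By (3), the instance has quasi-polynomial size and $\log n=O(\Lambda^{1+2/c})$.

For large enough $c$, we have $(\log n)^{\gamma-\epsilon}=o(\Lambda^\gamma)$. An algorithm with this ratio would therefore decide satisfiability, with bounded error, in quasi-polynomial time. □

## 3 Learning a String from Fewer Examples

In the learning model of [13], the target is a string $c$ of length $n$. The positive examples are the strings that $c$ $k$-covers, and all other strings are negative. Each kind is drawn from an unknown distribution. Here we also allow $k=0$. We assume that positive examples have length at least $l\ge\max\{1,2k\}$, and that $n$ and $l$ are known.

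Jiang and Li obtained error $\epsilon$ from $O(n\log^2n/(l\epsilon))$ examples. One of the two logarithms is the ratio of Group-Merge, and for $k=0$ they conjectured a bound of order $n\log n/(l\epsilon)$. That order can be reached for every fixed $k$ without a constant-ratio algorithm, by a direct application of boosting.

**Theorem 12** *A string can be learned in polynomial time, with error $\epsilon$ and confidence $1-\delta$, from*
$$O\Big(\frac{n\log n}{l\epsilon}+\frac{\log(1/\delta)}{\epsilon}\Big)$$
*examples. The hypothesis is a vote among sets of strings. For $k=0$ it can be written as a single set of strings.*

**Proof.** Larsen and Ritzert [15] proved the following. Suppose an efficient learner achieves error at most $1/4$ under every distribution, using hypotheses from a class of VC dimension $d$. Then a majority of weighted votes of its hypotheses, computable in polynomial time from $O((d+\log(1/\delta))/\epsilon)$ examples, has error at most $\epsilon$ with probability $1-\delta$. We apply this with $\epsilon/2$ to the equal mixture of the two distributions.

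Given a sample, call a string admissible if it $k$-covers no negative example. Every window has length at least $l/2$. By Lemma 2, at most $r=\lceil4n/l\rceil$ windows $k$-cover all positive examples. Choosing $2r$ windows greedily misses at most a fraction $e^{-2}$ of the positive examples and covers no negative one.

Every window is a merge of two strings within $2k$ edits of substrings of $c$. So, for a given target, all possible hypotheses lie in a class of size $n^{O(r)}$, which has VC dimension $O(r\log n)$. By Hoeffding's inequality and a union bound, a sample of size $O(r\log n)$ gives true error at most $1/4$ with high probability. This is the required learner.

For $k=0$, each set of windows accepts polynomially many strings, and these are closed under taking substrings. Voting preserves both properties, so we can output the list of accepted strings. □

## 4 Concluding Remarks and Open Questions

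Theorems 1 and 7 determine the exponent of $\log n$ for every fixed $k\ge1$ when strings may be forbidden, and for $k=1$ when they may not. For $k\ge2$, our reduction uses forbidden strings to stop a solution from spending two errors in the same grid. Without them a smaller exponent may be possible, and we leave this open.

Like the algorithm of [13], **Edit-Merge** lists all variants of the input strings, so the exponent of its running time grows with $k$. Its constants also depend on the alphabet. This is harmless for DNA, but we do not know whether the same ratios hold over unbounded alphabets.

## References

[1] B. Aronov, E. Ezra, and M. Sharir. Small-size $\epsilon$-nets for axis-parallel rectangles and boxes. *SIAM J. Comput.* 39(7), 2010.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45(3), 1998.

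[3] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.* 28, 2015.

[4] N. Bansal and S. W. Umboh. Tight approximation bounds for dominating set on graphs of bounded arboricity. *Information Processing Letters* 122, 2017.

[5] A. Blum, T. Jiang, M. Li, J. Tromp, and M. Yannakakis. Linear approximation of shortest superstrings. *J. ACM* 41(4), 1994.

[6] N. Chukhin, A. S. Kulikov, I. Mihajlin, and A. Smal. A tight cycle-cover inequality for shortest common superstring. arXiv:2609.27921, 2026.

[7] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4(3), 1979.

[8] R. Cole, L.-A. Gottlieb, and M. Lewenstein. Dictionary matching and indexing with errors and don't cares. *36th ACM Symp. on Theory of Computing*, 2004.

[9] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34(5), 2005.

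[10] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45(4), 1998.

[11] S. Ganguly, E. Mossel, and M. Z. Rácz. Sequence assembly from corrupted shotgun reads. arXiv:1601.07086, 2016.

[12] V. Guruswami, S. Sachdeva, and R. Saket. Inapproximability of minimum vertex cover on $k$-uniform $k$-partite hypergraphs. *SIAM J. Discrete Math.* 29(1), 2015.

[13] T. Jiang and M. Li. DNA sequencing and string learning. *Mathematical Systems Theory* 29(4), 387–405, 1996.

[14] S. Khot and R. Saket. Hardness of minimizing and learning DNF expressions. *49th IEEE Symp. on Foundations of Computer Science*, 2008.

[15] K. G. Larsen and M. Ritzert. Optimal weak to strong learning. *NeurIPS*, 2022. arXiv:2206.01563.

[16] OpenAI. A polynomial-time 2-approximation for shortest common superstring. Preprint, github.com/openai/math, September 2026.

[17] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27(3), 1998.

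[18] D. Saxton and A. Thomason. Simple containers for simple hypergraphs. *Combinatorics, Probability and Computing* 25, 2016.

[19] Y. W. Yu. Approximation hardness of shortest common superstring variants. arXiv:1602.08648, 2016.
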